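# Entropic Optimal Transport at the Parametric Rate in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic optimal transport cost can be estimated from $n$ samples per marginal at the rate $n^{-1/2}$ in any dimension. The standard estimator evaluates the ground cost $n^2$ times, or $n^k$ times with $k$ marginals, and known near-linear methods need structure such as low dimension. We show that $O(n)$ evaluations and $O(n)$ time suffice for every measurable cost with values in $[0,1]$, with constants polynomial in $k$. We also determine the dependence on the regularization $\eta$. For fixed $k$ and a budget of $B$ adaptive evaluations, the minimax squared error is of order $1/n+\eta^2e^{1/\eta}/B$, once $n$ and $B$ exceed a fixed power of $e^{1/\eta}$. Finally, for two marginals, we draw exact samples from the population transport plan using a bounded expected number of samples and evaluations.

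## 1 Introduction

Entropic optimal transport (EOT; Cuturi, 2013) compares distributions $\mu_1,\dots,\mu_k$ through

$$
S\triangleq\min_{\pi\in\Pi(\mu_1,\dots,\mu_k)}\Big\{\int c\,d\pi+\eta\,\mathrm{KL}(\pi\,\|\,\mu_1\otimes\cdots\otimes\mu_k)\Big\},
$$

where $\Pi$ is the set of couplings. The value is used as a training loss (Genevay et al., 2018). The minimizer $\pi^*$ supplies the training pairs for Schrödinger bridge models (Tong et al., 2024).

In these applications the marginals are available only through samples. For $k=2$, the empirical version of $S$ has error $O(n^{-1/2})$ (Genevay et al., 2019; Mena & Niles-Weed, 2019; Rigollet & Stromme, 2022). Computing it requires all $n^2$ pairwise costs, so accuracy $\delta$ takes $\delta^{-4}$ evaluations. Averaging over minibatches reduces this to $\delta^{-3}$, by the $O(1/n)$ bias bound of Rigollet & Stromme. Estimating an ordinary expectation takes only $\delta^{-2}$.

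Can EOT with a general bounded cost be estimated as cheaply as an expectation? To our knowledge, this has been open. The obstacle is that each dual potential is a nonlinear function of an integral involving the other potentials. Computing these integrals accurately is expensive, and subsampling them introduces bias. We show that the answer is yes.

> **Technical Contributions**
>
> - **Theorems 1 and 2:** A particle version of Sinkhorn's algorithm estimates the value, the potentials and the plan at the parametric rate with $O(n)$ evaluations. It needs no smoothness or dimension assumption, and it is polynomial in $k$.
> - **Theorem 3:** For large enough budgets, the minimax squared error for the value is $\Theta_k(1/n+\eta^2e^{1/\eta}/B)$. The lower bound covers adaptive algorithms.
> - **Theorem 4:** For $k=2$, one exact draw from $\pi^*$ takes $e^{O(1/\eta)}$ samples and evaluations in expectation.

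> **Practical Insights**
>
> - **How many evaluations is a sample worth?** In the worst case, the two sources of error balance at about $\eta^2e^{1/\eta}$ evaluations per sample. This number does not grow with $n$.
> - **Minibatch bias can be removed.** If the number of samples may be random, $S$ has an unbiased estimator with values in $[0,1]$ and bounded expected cost.

## 2 Preliminaries

**Notation.** We write $\nu(f)=\int f\,d\nu$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ denotes universal constants, and $C_k$ denotes constants depending only on $k$.

| Symbol | Description |
|---|---|
| $\lambda=1/\eta,\ R=e^{\lambda}$ | Inverse regularization and its exponential |
| $K=e^{-\lambda c}\in[1/R,1]$ | Gibbs kernel |
| $\mu=\bigotimes_i\mu_i$ | Product of the marginals |
| $K_i\beta(x)$ | Integral of $K$ against $\bigotimes_{j\ne i}\beta_j$, with coordinate $i$ fixed at $x$ |

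### 2.1 Entropic Optimal Transport

**Assumption 1.** The $\mu_i$ are Borel probability measures on Polish spaces $\mathcal X_i$, the cost $c:\prod_i\mathcal X_i\to[0,1]$ is measurable, $k\ge2$, and $0<\eta\le1$.

Other bounded costs and larger $\eta$ reduce to this case by shifting and rescaling.

For bounded potentials $\phi=(\phi_1,\dots,\phi_k)$, define probability measures $\alpha_i^\phi\propto e^{\phi_i}\mu_i$, and set

$$
\alpha^\phi=\bigotimes_i\alpha^\phi_i,\qquad Z^\phi=\alpha^\phi(K),\qquad \pi^\phi=\frac{K\alpha^\phi}{Z^\phi},\qquad D(\phi)=\sum_i\mu_i(\phi_i)-\log\mu\big(Ke^{\sum_i\phi_i}\big).
$$

We write $\pi_i^\phi$ for the $i$th marginal of $\pi^\phi$.

We use the following existence theorem (Carlier & Laborde, 2020): if $K$ is bounded above and away from zero, there are bounded potentials $\phi^*$ for which $\pi^{\phi^*}$ is a coupling. Every coupling $\pi$ satisfies

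$$
\lambda\pi(c)+\mathrm{KL}(\pi\|\mu)=D(\phi)+\mathrm{KL}(\pi\|\pi^\phi). \tag{1}
$$

Hence any $\pi^\phi$ that is a coupling equals the unique minimizer $\pi^*$, and the dual gap is

$$
\Delta(\phi)\triangleq\lambda S-D(\phi)=\mathrm{KL}(\pi^*\|\pi^\phi).
$$

The marginal constraints say that $e^{\phi_i^*}K_i\alpha^*$ is almost everywhere constant, where $\alpha^*=\alpha^{\phi^*}$. We may therefore take $\phi_i^*=-\log K_i\alpha^*\in[0,\lambda]$ everywhere. Put

$$
\sigma^2=\eta^2\sum_i\mathrm{Var}_{\mu_i}(\phi_i^*)\le k/4 .
$$

For $k=2$, this is the asymptotic variance of the quadratic-time estimator (González-Sanz & Hundrieser, 2023).

### 2.2 Access Model

An algorithm receives independent draws from each marginal. Its only access to them is to evaluate $c$ on tuples of drawn points, which it may choose adaptively. We bound the number of evaluations in expectation. Running times count a draw, an evaluation, a uniform random number and an elementary real operation as one step each.

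### 2.3 Coins, Races and Pools

**Definition 1.** A *coin* for $\phi_i:\mathcal X_i\to[0,\lambda]$ is a randomized procedure that, on input $x$, succeeds with probability $e^{-\phi_i(x)}$ and uses at most one evaluation.

A *race* flips a coin until its first success or until a random cap is reached. Its accuracy is controlled by a parameter $v$.

**Lemma 1 (Race).** *Let $0<v\le\sqrt R$, and let a coin have unknown success probability $s\in[1/R,1]$. With at most $4R/v$ flips in expectation, one can produce $W\ge1$ and $U$ such that*

$$
\mathbb EW=1/s,\qquad \mathbb EU=-\log s,\qquad \mathrm{Var}(sW)+\mathrm{Var}(U)\le Cv,\qquad \mathbb E(sW)^4\le C(1+v)^3 .
$$

**Definition 2.** To build a *pool* of size $m$ for $\phi_i$, draw fresh $X_1,\dots,X_m\sim\mu_i$. Run an independent race at each point, obtaining $(W_l,U_l)$, and set $\beta_i=\sum_lW_l\delta_{X_l}/\sum_lW_l$. We write $\bar W_i$ and $\bar U_i$ for the sample means.

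**Lemma 2 (Pool).** *Let $\rho=(1+v)R$ and $m\ge\rho$. For independent pools, $\beta=\bigotimes_i\beta_i$, and any fixed $F$ with values in $[0,1]$,*

$$
\big\|\bar W_i/\mu_i(e^{\phi_i})-1\big\|_4\le C\sqrt{\rho/m},\qquad \big\|\beta(F)-\alpha^\phi(F)\big\|_4\le Ck\sqrt{\rho/m}.
$$

*The same holds for any subset of the coordinates.*

Both proofs are in Appendix A.1.

### 2.4 Control of the Dual Gap

**Lemma 3.** *If $0\le\phi_i\le\lambda$ for all $i$, then*

1. $\mathrm{KL}(\alpha^*\|\alpha^\phi)\le R\Delta(\phi)$ *and* $\sum_i\mathrm{Var}_{\mu_i}(\phi_i-\phi_i^*)\le4\lambda R\Delta(\phi)$;
2. $\Delta(\phi)\le8\lambda R\sum_i\mathrm{KL}(\mu_i\|\pi_i^\phi)$.

The proof is in Appendix A.2. The constants do not depend on $k$.

## 3 Main Results

### 3.1 General Error Bound

Suppose first that coins for some potentials $\phi$ are given. Build a pool of size $n$ for each coordinate, with parameter $v$. Let $\bar K$ be the average of $K$ over $\lceil nR/v\rceil$ independent draws from $\bigotimes_i\beta_i$. Define

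$$
\hat D=\sum_i\big(\bar U_i-\log\bar W_i\big)-\log\bar K, \tag{2}
$$

and let $\hat S$ be $\eta\hat D$ clipped to $[0,1]$.

**Theorem 1.** *Under Assumption 1, for $0<v\le\sqrt R$, this estimator uses at most $CknR/v$ evaluations in expectation, and*

$$
\|\hat S-S\|_2\le\frac{\sigma}{\sqrt n}+C\eta\sqrt{\frac{kv}{n}}+C\eta\,\Delta(\phi)+\frac{Ck^2R^4}{n}.
$$

The proof is in Appendix A.3.

**Remark 1.** The first term comes from sampling the points, and the second from the Monte Carlo estimates. The tuples in $\bar K$ share their points, which correlates them. To first order, this correlation is governed by the race noise and by the deviation of $\pi_i^\phi$ from $\mu_i$. That deviation vanishes at the optimum, so the second term has no factor of $R$.

### 3.2 Particle Sinkhorn

#### 3.2.1 Algorithm

Set $\gamma=1/(32k\lambda R)$ and $m_t=\lceil2R(1-\gamma)^{-t}\rceil$. Given a budget $n_0$, let $T$ be the largest integer with $\sum_{t<T}m_t\le n_0$. Start from $\phi=0$, whose coins always succeed. For $t=0,\dots,T-1$:

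1. Choose $i$ uniformly from $\{1,\dots,k\}$.
2. For each $j\ne i$, build a fresh pool $\beta_j$ of size $m_t$ for $\phi_j$, with $v=1$.
3. Replace coin $i$ by the following procedure: on input $x$, draw one point from each of these pools, and succeed with probability equal to $K$ at the resulting tuple.

The new potential is $\phi_i=-\log K_i\beta\in[0,\lambda]$.

#### 3.2.2 Proof Sketch

**Why is the cost linear?** Sinkhorn's algorithm gives a new point $x$ the weight $1/K_i\beta(x)$, which requires reading the pools in full. A race returns an unbiased weight after $O(R)$ evaluations, whatever the pool size. Each weight is noisy, but the next update uses only weighted averages, in which the noise averages out. A flip draws from stored pools and never calls an earlier coin.

By Lemma 3, an exact update would remove a fixed fraction of $\Delta$ on average. Since that update maximizes $D$ in its coordinate, the error in the pools enters only through its square.

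#### 3.2.3 Complexity Analysis

**Theorem 2.** *Under Assumption 1, particle Sinkhorn uses at most $n_0$ draws per marginal and $4kRn_0$ evaluations in expectation. Its output satisfies*

$$
\|\Delta(\phi)\|_2\le Ck^4\lambda^2R^5/n_0 .
$$

The proof is in Appendix A.4.

Now apply (2) to this output with $n_1$ fresh draws per marginal. The two stages together use at most $CkR(n_0+n_1/v)$ evaluations in expectation. With an alias table for each pool, the expected running time is $O(k)$ times this bound. Conditioning on $\phi$ and using Minkowski's inequality gives

$$
\|\hat S-S\|_2\le\frac{\sigma+C\eta\sqrt{kv}}{\sqrt{n_1}}+\frac{Ck^4\lambda R^5}{\min(n_0,n_1)}. \tag{3}
$$

**Corollary 1.** *Under Assumption 1, the following hold.*

1. *For every $\delta\in(0,1]$, root mean squared error $\delta$ is attained with $O(k^2R/\delta^2+k^5\lambda R^6/\delta)$ evaluations.*
2. *For every $\varepsilon\in(0,1]$, using $n$ draws per marginal and $O(k^2Rn/\varepsilon^2)$ evaluations, one attains $\limsup_n\sqrt n\,\|\hat S-S\|_2\le\sigma+\varepsilon$.*
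3. *With $n_0=n_1=n$ and $v=1$, we have $\sum_i\mathbb E\,\mathrm{Var}_{\mu_i}(\phi_i-\phi_i^*)\le Ck^4\lambda^3R^6/n$. For any given $F$ with values in $[0,1]$, the integral $\pi^*(F)$ can be estimated with root mean squared error at most $Ck^2\lambda R^{5/2}/\sqrt n$.*

*Proof.* For part 1, take $v=1$ and $n_0=n_1$ in (3). For part 2, take $n_0=\lceil n^{3/4}\rceil$, $n_1=n-n_0$ and $v=\varepsilon^2/(Ck)$.

The first claim of part 3 follows from Lemma 3. For the second, use $\overline{KF}/\bar K$, computed on the tuples in (2). By Lemma 2, the numerator and denominator are within $Ck\sqrt{R/n}$ of $\alpha^\phi(KF)$ and $\alpha^\phi(K)$ in $L^2$. Since $\bar K\ge1/R$, the ratio is within $CkR^{3/2}/\sqrt n$ of $\pi^\phi(F)$. Pinsker's inequality gives $|\pi^\phi(F)-\pi^*(F)|\le\sqrt{\Delta(\phi)/2}$. ∎

### 3.3 Minimax Rate

Let $\mathcal R_k(n,B,\eta)$ be the minimax value of $\mathbb E(\hat S-S)^2$ over the instances in Assumption 1. The infimum is over algorithms that use at most $n$ draws per marginal and at most $B$ evaluations in expectation on every instance.

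**Theorem 3.** *For all $k\ge2$, $\eta\in(0,1]$ and $n,B\ge1$,*

$$
\mathcal R_k(n,B,\eta)\ge\frac1C\Big(\frac1n+\eta^2\min\Big\{1,\frac RB\Big\}\Big).
$$

*If $\min(n,B)\ge C_kR^{12}$, then also*

$$
\mathcal R_k(n,B,\eta)\le C_k\Big(\frac1n+\frac{\eta^2R}{B}\Big).
$$

The proof is in Appendix A.5.

**Remark 2.** For small $\delta$, the evaluation complexity of accuracy $\delta$ is therefore $\Theta_k(\eta^2e^{1/\eta}/\delta^2)$, with no logarithmic gap. The hard instances use the squared Euclidean cost on the vertices of a simplex, accessed as a black box.

### 3.4 Exact Sampling

**Theorem 4.** *Let Assumption 1 hold with $k=2$. There is an algorithm that outputs a pair with law exactly $\pi^*$, using at most $CR^C$ draws and evaluations in expectation. At the same cost, one can output a random variable in $[0,1]$ with mean exactly $S$.*

Averaging over the randomness of particle Sinkhorn gives a fixed measure whose marginals are uniformly close to correct. The remaining correction solves a quadratic equation with a small constant term. A subcritical branching process gives a bounded unbiased estimate of this correction, which is enough for rejection sampling. The full proof is in Appendix A.6.

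## 4 Discussions

### 4.1 Applications

- **Large discrete problems.** Taking the $\mu_i$ to be empirical measures, Corollary 1 approximates the discrete EOT value with a number of evaluations independent of the dataset size.
- **Sinkhorn losses.** A Sinkhorn divergence is a linear combination of three EOT values, so it inherits the linear cost. Whenever the envelope formula $\nabla_\theta S=\pi^*(\nabla_\theta c_\theta)$ holds, Theorem 4 gives an unbiased gradient of the population loss. Fixed-size minibatches generally optimize a different objective (Fatras et al., 2020).

### 4.2 Related Works

The closest algorithm is online Sinkhorn (Mensch & Peyré, 2020), which also represents potentials by weighted samples. Like the kernel method of Genevay et al. (2016), it compares each new point with all stored points. Wang et al. (2023) compress this representation, with guarantees depending on smoothness and dimension.

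Low-rank methods (Altschuler et al., 2019; Scetbon & Cuturi, 2020) use the structure of particular kernels, and the multimarginal algorithms of Altschuler & Boix-Adserà (2023) likewise need structured costs. Li et al. (2023) subsample the kernel matrix, but their bound does not give the parametric rate at linear cost.

Several of our tools come from earlier work:

- The uncapped estimators in Lemma 1 are those of inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). The random cap is a randomized truncation as in Rhee & Glynn (2015).
- Lemma 2 follows the usual analysis of self-normalized importance sampling (Agapiou et al., 2017).
- Carlier (2022) proved linear convergence of exact multimarginal Sinkhorn. Lemma 3 is an inequality of the same kind, proved by the comparison argument of Holley & Stroock (1987).
- Theorem 1 separates subsampling variance from Monte Carlo variance by conditioning, as Kim et al. (2024) do for doubly stochastic gradients.
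- Theorem 4 uses Bernoulli factories (Nacu & Peres, 2005; Huber, 2016) and a branching representation of a quadratic equation (Le Jan & Sznitman, 1997). Dughmi et al. (2017) applied Bernoulli factories to finite entropy-regularized matchings with unknown edge weights.

### 4.3 Conclusions

For fixed regularization and any bounded cost, EOT can be estimated at its statistical rate in linear time. Under black-box access, the optimal number of evaluations per sample is of order $\eta^2e^{1/\eta}$.

The matching bounds require budgets above $C_ke^{12/\eta}$, and we do not determine the minimax risk below that threshold. The dependence on $k$ is polynomial but not shown to be optimal. Exact sampling is proved only for two marginals, with an unoptimized exponent. For small $\eta$ and structured costs, methods that use the structure can be much faster.

## A Proofs

### A.1 Auxiliary Lemmas (Lemmas 1 and 2)

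**Proof of Lemma 1.** First let $v\ge1$. Put $j_0=R/v^2\ge1$ and $q_j=\min\{1,\sqrt{j_0/j}\}$. Draw an independent integer cap $L$ with $\mathbb P(L\ge j)=q_j$. Let $N$ be the index of the first success, and stop after $J=\min(N,L)$ flips. Return

$$
W=\sum_{j\ge1}\frac{\mathbf 1\{N\ge j,\ L\ge j\}}{q_j},\qquad U=\sum_{j\ge1}\frac{\mathbf 1\{N>j,\ L\ge j\}}{j\,q_j}.
$$

Both are determined by the observed flips, and $W\ge1$.

We have $\mathbb E[W\mid N]=N$ and $\mathbb E[U\mid N]=H_{N-1}$, the harmonic number. Hence $\mathbb EW=1/s$ and $\mathbb EU=\sum_j(1-s)^j/j=-\log s$. Also,

$$
\mathbb EJ=\mathbb E\sum_{j\le N}q_j\le2\,\mathbb E\sqrt{j_0N}\le2R/v .
$$

For the moments of $W$, note that $W\le N/q_N\le vN\max\{1,\sqrt{sN}\}$. For $p\in\{2,4\}$, bound $W^{p-1}$ in this way and condition on $N$:

$$
\mathbb E(sW)^p\le v^{p-1}\,\mathbb E\big[(sN)^p\max\{1,sN\}^{(p-1)/2}\big]\le Cv^{p-1}.
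$$

The last step uses $\mathbb E(sN)^r\le r!$ for positive integers $r$.

For $U$, the bounds $\mathbb P(sN\le t)\le t$ and $\mathbb P(sN\ge t)\le1/t$ give $\mathbb E\log^2(sN)\le C$. Since $|H_{N-1}-\log N|\le1$, it follows that $\mathrm{Var}(H_{N-1})\le C$. Given $N$, only the terms with $j>j_0$ are random, and their sum is at most $2\sqrt{J/j_0}$. Therefore

$$
\mathbb E\,\mathrm{Var}(U\mid N)\le4\,\mathbb EJ/j_0\le8v .
$$

For $v<1$, average $\lceil1/v\rceil$ independent races with parameter $1$. ∎

**Proof of Lemma 2.** Fix $i$ and set $Y_l=W_l/\mu_i(e^{\phi_i})$. Since $1\le e^{\phi_i}\le R$, Lemma 1 gives

$$
\mathbb EY_l=1,\qquad\mathbb EY_l^2\le C\rho,\qquad\mathbb EY_l^4\le C\rho^3 . \tag{4}
$$

The mean of $m$ centered i.i.d. variables satisfies $\mathbb E\bar\zeta^4\le3(\mathbb E\zeta^2)^2/m^2+\mathbb E\zeta^4/m^3$. Taking $\zeta=Y-1$ proves the first claim.

For $f$ with values in $[0,1]$, put $g=f-\alpha_i^\phi(f)$. Then $\mathbb E[Y_lg(X_l)]=0$, and

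$$
\beta_i(g)=\frac1m\sum_lY_lg(X_l)+\beta_i(g)(1-\bar Y).
$$

Since $|g|\le1$, both terms have $L^4$ norm at most $C\sqrt{\rho/m}$.

For the product, replace $\alpha_i^\phi$ by $\beta_i$ one coordinate at a time. At each replacement, the test function lies in $[0,1]$ and is independent of $\beta_i$. The triangle inequality completes the proof. ∎

### A.2 Control of the Dual Gap (Lemma 3)

Drop the superscript $\phi$. Let $h_i=\log(d\alpha_i^*/d\alpha_i)$. This equals $\phi_i^*-\phi_i$ up to a constant, and $|h_i|\le2\lambda$. With $h=\sum_ih_i$ and $b=\log(Z/Z^*)$, we have $\log(d\pi^*/d\pi)=h+b$.

Let $\psi(t)=e^{-t}-1+t$, which satisfies $\psi(t)\ge t^2/(2+|t|)$. The bounds on $K$ give $\pi^*\ge\alpha^*/(RZ^*)$ and $\mu_i\le\alpha_i^*/Z^*$. Consequently,

$$
\begin{aligned}
\mathrm{KL}(\pi^*\|\pi)&=\pi^*\big(\psi(h+b)\big)\ge\frac{\alpha^*(\psi(h+b))}{RZ^*}=\frac{\psi(b)+\alpha^*(h)}{RZ^*}\\
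&\ge\frac{\mathrm{KL}(\alpha^*\|\alpha)}{RZ^*}=\frac{\sum_i\alpha_i^*(\psi(h_i))}{RZ^*}\ge\frac{\sum_i\mu_i(h_i^2)}{4\lambda R}.
\end{aligned}
$$

Since $Z^*\le1$, this proves part 1. Exchanging the roles of $\pi$ and $\pi^*$ gives $\sum_i\pi_i(h_i^2)\le4\lambda R\,\mathrm{KL}(\pi\|\pi^*)$.

Let $r_i=d\pi_i/d\mu_i$ and $\mathcal J=\mathrm{KL}(\pi^*\|\pi)+\mathrm{KL}(\pi\|\pi^*)$. Then $\mathcal J=\sum_i\mu_i(h_i(1-r_i))$. By Cauchy–Schwarz,

$$
\mathcal J^2\le\sum_i\mu_i\big(h_i^2(1+r_i)\big)\cdot\sum_i\mu_i\Big(\frac{(1-r_i)^2}{1+r_i}\Big)\le4\lambda R\,\mathcal J\cdot2\sum_i\mathrm{KL}(\mu_i\|\pi_i).
$$

Here we used $(1-r)^2/(1+r)\le2(1-\sqrt r)^2$ and $\mu_i((1-\sqrt{r_i})^2)\le\mathrm{KL}(\mu_i\|\pi_i)$. Part 2 follows because $\Delta\le\mathcal J$. ∎

### A.3 General Error Bound (Theorem 1)

The number of evaluations follows from Lemma 1. Since $|\hat S-S|\le1$, we may assume $n\ge k^2R^4$. Recall that $\rho\le2R^{3/2}$.

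Let $Y_{il}=W_{il}/\mu_i(e^{\phi_i})$ and $\xi=\bar K\prod_i\bar Y_i/Z$. Then

$$
\hat D-\lambda S=-\Delta+\sum_i\big(\bar U_i-\mu_i(\phi_i)\big)-\log\xi . \tag{5}
$$

**The linear term.** By independence, the law of total variance, and Lemmas 1 and 3, the variance of the sum in (5) is at most

$$
\frac1n\Big[\big(\lambda\sigma+\sqrt{4\lambda R\Delta}\big)^2+Ckv\Big].
$$

The sum is centered, so its $L^2$ norm is at most

$$
\lambda\sigma/\sqrt n+C\sqrt{kv/n}+\Delta+\lambda R/n . \tag{6}
$$

**The variance of $\xi$.** Let $\xi_0$ be the conditional mean of $\xi$ given all points and races. It is the average, over all $n^k$ tuples of weighted points, of

$$
H=K(X_1,\dots,X_k)\prod_iY_i/Z,\qquad\mathbb EH=1 .
$$

The orthogonal Hoeffding decomposition $H=\sum_IH_I$, over subsets $I$ of the coordinates, gives

$$
\mathrm{Var}(\xi_0)=\sum_{I\ne\emptyset}n^{-|I|}\,\mathbb EH_I^2 .
$$

The conditional mean of $H$ given the coordinates in $I$ lies between $0$ and $R\prod_{i\in I}Y_i$. By (4), $\mathbb EH_I^2\le R^2(C\rho)^{|I|}$. Thus $\mathbb E\xi_0^2\le C$, and the terms with $|I|\ge2$ sum to at most $CR^2(k\rho/n)^2$.

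For singletons we use the exact formula

$$
\mathbb E[H\mid X_i,W_i]=W_ie^{-\phi_i(X_i)}\,r_i(X_i),\qquad r_i=d\pi_i/d\mu_i .
$$

By Lemma 1, its variance is at most $Cv(1+\chi_i)+\chi_i$, where $\chi_i=\mu_i((r_i-1)^2)$. We have $r_i\le R^2$ and $r-1-\log r\ge(r-1)^2/(2\max\{1,r\})$. Together with data processing, these give

$$
\chi_i\le2R^2\,\mathrm{KL}(\mu_i\|\pi_i)\le2R^2\Delta .
$$

Finally, $\beta(K^2)/\beta(K)^2\le R$, so the conditional variance of $\xi$ is at most $\xi_0^2v/n$. Combining these bounds and using $\sqrt{kR^3\Delta/n}\le\Delta+kR^3/n$, we obtain

$$
\|\xi-1\|_2\le C\big(\sqrt{kv/n}+\Delta+kR^3/n\big). \tag{7}
$$

**The logarithm.** Write

$$
\log\xi=\sum_i\log\bar Y_i+\log\frac{\beta(K)}{\alpha(K)}+\log\frac{\bar K}{\beta(K)} .
$$

The quantities $\bar Y_i$, $\beta(K)$, $\alpha(K)$ and $\bar K$ all lie in $[1/R,\infty)$, where the logarithm is $R$-Lipschitz. Lemma 2 and $\|\bar K-\beta(K)\|_4\le C/\sqrt n$ then give $\|\log\xi\|_4\le CkR\sqrt{\rho/n}$.

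Separating the cases $\xi\ge1/2$ and $\xi<1/2$ shows that $|\log\xi|\le2|\xi-1|+(\log\xi)^2/\log2$. Hence

$$
\|\log\xi\|_2\le2\|\xi-1\|_2+Ck^2R^4/n .
$$

Substitute this, (6) and (7) into (5), and multiply by $\eta$. Clipping cannot increase the error. ∎

### A.4 Convergence Analysis (Theorem 2)

The bounds on draws and evaluations follow from the definition of $T$ and Lemma 1.

Condition on the past and on the index $i$ chosen at step $t$. Put $\bar g=-\log K_i\alpha^\phi$. For any bounded $g$, the definition of $D$ gives

$$
D(\bar g,\phi_{-i})-D(g,\phi_{-i})=\log\mu_i(e^{g-\bar g})-\mu_i(g-\bar g). \tag{8}
$$

For $g=\phi_i$, the right side equals $G_t\triangleq\mathrm{KL}(\mu_i\|\pi_i^\phi)$, and $0\le G_t\le\Delta_t$.

For the actual update $g=-\log K_i\beta$, put $u=K_i\beta/K_i\alpha^\phi$. By $\log x\le x-1$, the right side of (8) is at most

$$
\mu_i(1/u+u-2)\le R^2\mu_i\big((K_i\beta-K_i\alpha^\phi)^2\big)\triangleq E_t .
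$$

Thus $0\le\Delta_{t+1}\le\Delta_t-G_t+E_t$.

Apply Lemma 2 at each $x$, and then Minkowski's inequality. For a universal $C_0\ge1$,

$$
\|E_t\|_2\le Ck^2R^3/m_t\le C_0k^2R^2(1-\gamma)^t .
$$

By Lemma 3, the mean of $G_t$ over the choice of $i$ is at least $4\gamma\Delta_t$. Since $(\Delta_t-G_t)^2\le\Delta_t(\Delta_t-G_t)$ and $\sqrt{1-4\gamma}\le1-2\gamma$,

$$
\|\Delta_{t+1}\|_2\le(1-2\gamma)\|\Delta_t\|_2+C_0k^2R^2(1-\gamma)^t .
$$

We have $\Delta_0\le\lambda$, because $S\le1$ and $D(0)\ge0$. Induction gives $\|\Delta_t\|_2\le C_0k^2R^2(1-\gamma)^t/\gamma$.

The maximality of $T$ implies $n_0<\sum_{t\le T}m_t\le3R(1-\gamma)^{-T}/\gamma$. Therefore $\|\Delta_T\|_2\le3C_0k^2R^3/(\gamma^2n_0)$, which is the claim. ∎

### A.5 Minimax Rate (Theorem 3)

**Upper bound.** Let $n'=\min\{n,\lfloor B/(Ck\eta^2R)\rfloor\}$ with $C$ large enough. The hypothesis ensures $n'\ge R^{11}$. Take

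$$
n_0=\lfloor\eta^2n'/2\rfloor,\qquad n_1=\lfloor n'/2\rfloor,\qquad v=\lambda^2/4 .
$$

This $v$ is admissible, since $\sqrt R\ge(e\lambda/4)^2\ge v$. The expected number of evaluations is at most $B$. By (3),

$$
\|\hat S-S\|_2\le C_k/\sqrt{n'}+C_k\lambda^3R^5/n'\le C_k/\sqrt{n'},
$$

where we used $\lambda^3\le C\sqrt R$. Squaring gives the claim.

**The hard instances.** Take $k=2$; any further marginals can be point masses. Let $e_0,\dots,e_d$ be orthonormal, with $c(x,y)=\frac12|x-y|^2=\mathbf 1\{x\ne y\}$. Let $\mu_2$ be uniform on $e_1,\dots,e_d$, and let $\mu_1=(1-\theta)\delta_{e_0}+\theta\mu_2$.

The potentials $\phi_2=0$ and $\phi_1(x)=-\log\int K(x,y)\,\mu_2(dy)$ give the correct first marginal. By symmetry, they also give the correct second marginal. By (1),

$$
S(\theta)=1-\theta\eta\log\big(1+(R-1)/d\big). \tag{9}
$$

We compare $\theta_0=1/2$ with $\theta_1=1/2-t$, where $t\le1/4$. Suppose the two laws of the transcript have KL divergence at most $1/2$. Then Pinsker's inequality and Le Cam's two-point bound give a risk of at least $(S(\theta_0)-S(\theta_1))^2/16$.

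**The sample term.** For $d=1$, (9) reads $S=1-\theta$, and the data are $n$ Bernoulli variables. Their divergence is at most $16nt^2/3$. Taking $t=1/(4\sqrt n)$ gives a risk of at least $1/(Cn)$.

**The evaluation term.** Let $d=\lceil R\rceil\ge3$. The slope in (9) then has magnitude at least $\eta/3$.

Reveal all draws from $\mu_2$, whose law does not depend on $\theta$. Each evaluation now asks whether one draw from $\mu_1$ equals a specified $e_a$ with $a\ge1$. Given the transcript, the draws from $\mu_1$ remain independent, and each is conditioned only on its own answers.

Consider a query whose answer is not already determined, on a point for which $j<d$ atoms have been excluded. The answer is positive with probability $p_\theta=\theta/(d-\theta j)$. For $\theta\in[1/4,1/2]$,

$$
\frac1{4d}\le p_\theta\le\frac1d,\qquad|\partial_\theta p_\theta|\le\frac4d .
$$

The conditional divergence of this answer is therefore at most

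$$
\frac{(p_{\theta_0}-p_{\theta_1})^2}{p_{\theta_1}(1-p_{\theta_1})}\le\frac{96t^2}{d}.
$$

There are at most $nd$ such queries, and their expected number is at most $B$. By the chain rule, the total divergence is at most $96t^2B/d$. Taking $t=\min\{1/4,\sqrt{d/B}/14\}$ gives a risk of at least $\eta^2\min\{1,R/B\}/C$. The larger of the two lower bounds is at least half their sum. ∎

### A.6 Exact Sampling (Theorem 4)

Here *polynomial* means at most $CR^C$. *Cost* means the expected number of draws and evaluations, bounded uniformly over inputs. Every call uses fresh randomness, so costs compose by Wald's argument.

We use the following result of Huber (2016). Given $a>1$, $\epsilon\in(0,1)$, and a coin with unknown probability $p$ such that $ap\le1-\epsilon$, one can flip an $ap$-coin with at most $9.5a/\epsilon$ flips in expectation.

**Step 1: bounded estimators.** Call a function *accessible* if, at every input, it has an unbiased estimator of polynomial cost with values in $[1/A,A]$, for a known polynomial $A$. Products of accessible functions are accessible, and so are their integrals against $\mu_1$ or $\mu_2$.

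Reciprocals are also accessible. Suppose the estimates $\hat g_j$ of $g$ lie in $[\ell,u]$, with $0<\ell<u$. Draw a geometric $J\ge1$ with success probability $\ell/u$, and return

$$
\frac1u+\Big(\frac1\ell-\frac1u\Big)\prod_{j\le J}\frac{u-\hat g_j}{u-\ell}.
$$

This lies in $[1/u,1/\ell]$. Summing the geometric series shows that its mean is $1/g$.

**Step 2: a nonrandom approximation.** Run particle Sinkhorn with budget $n_0\ge2R$, and build pools $\beta$ of size $n_0$ from its output, with $v=1$. Define $s_i(x)=\mathbb E\,K_i\beta(x)$, where the expectation is over the whole run.

For polynomial $n_0$, the function $s_i$ is accessible: repeat the run, draw one point from the other coordinate's pool, and evaluate $K$. Lemmas 2 and 3, Theorem 2 and Pinsker's inequality give

$$
\sup_x\big|s_i(x)-e^{-\phi_i^*(x)}\big|\le C\lambda R^3/\sqrt{n_0}. \tag{10}
$$

Let $q\propto K/(s_1s_2)$ be a probability density with respect to $\mu$. Let $r_1,r_2$ be its marginal densities, and put $b_i=1/r_i-1$. By Step 1, the functions $q$, $1/r_i$ and $q/r_i$ are accessible with a common bound $A\ge2$. This bound does not depend on $n_0$. Set $\Lambda=2A+1$ and $\tau=1/(16\Lambda^2)$.

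The density $p^*\propto Ke^{\phi_1^*+\phi_2^*}$ of $\pi^*$ has marginal densities equal to $1$ everywhere. Since $e^{-\phi_i^*}\ge1/R$, (10) gives $\sup|q/p^*-1|\le C\lambda R^4/\sqrt{n_0}$ whenever this bound is small. We can therefore fix a polynomial $n_0$ such that $\sup|b_i|\le\tau$.

From now on, view a pair such as $b=(b_1,b_2)$ as one function on the disjoint union $\mathcal X_1\sqcup\mathcal X_2$.

**Step 3: a small estimator of $b$.** At any input, the estimator of $1/r_i$ provides a coin with probability $p=1/2+b/(2A)$. Put $\tau'=\tau/(2A)$, so that $|p-1/2|\le\tau'$, and let $a=1/(1/2+2\tau')$.

Since $a(1-p)\le1-\tau'$, Huber's result gives a coin with probability $a(1-p)$. Its complement has probability $a(p-1/2+2\tau')$. Apply the result again with multiplier $1/(4a\tau')$. This gives a coin with probability $1/2+b/(4\tau)\le3/4$.

Mapping its outcomes to $\pm1$ gives an unbiased estimator of $b/(2\tau)$ with polynomial cost.

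**Step 4: the linear equation.** Define Markov kernels

$$
Q_1(x,dy)=\frac{q(x,y)}{r_1(x)}\mu_2(dy),\qquad Q_2(y,dx)=\frac{q(x,y)}{r_2(y)}\mu_1(dx).
$$

Let $Q$ be the kernel on the disjoint union given by $Qz=(Q_1z_2,Q_2z_1)$.

The kernel $Q_2^-=Q_2-\mu_1/A$ has mass $1-1/A$, and its density has an unbiased estimator in $[0,A]$. Rejection sampling therefore draws from $Q_1$, $Q_2$ and the normalization of $Q_2^-$ at polynomial cost. The operator $G=\sum_{j\ge0}(Q_1Q_2^-)^j$ is $A$ times a Markov kernel. That kernel can be sampled with a geometric number of such steps, of mean at most $A$.

For bounded $g$, define $z=\mathcal Lg$ by

$$
z_1=G(g_1-Q_1g_2),\qquad z_2=g_2-Q_2z_1 .
$$

Direct substitution gives

$$
z_1+Q_1z_2=g_1-\mu_1(z_1)/A,\qquad z_2+Q_2z_1=g_2 .
$$

Integrate these against $r_1\mu_1$ and $r_2\mu_2$, respectively. The two left sides then agree, so $\mu_1(z_1)/A=\mu_1(r_1g_1)-\mu_2(r_2g_2)$. Hence

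$$
\mu_1(r_1g_1)=\mu_2(r_2g_2)\quad\Longrightarrow\quad(I+Q)\mathcal Lg=g. \tag{11}
$$

The operator $\mathcal L$ is a signed combination of Markov kernels that we can sample, with total absolute weight at most $\Lambda$. From any point $x$, we can thus draw a point $x'$ and a sign $\varsigma\in\{-1,0,1\}$ at polynomial cost, such that $\mathcal Lg(x)=\Lambda\,\mathbb E[\varsigma\,g(x')]$ for all bounded $g$.

**Step 5: the quadratic equation.** Define a recursive procedure $\hat y(x)$. It draws $(x',\varsigma)$ as above, and then independently does one of the following:

- With probability $1/2$, return $\varsigma$ times the estimator of $b(x')/(2\tau)$.
- With probability $1/4$, draw $x''\sim Q(x',\cdot)$ and return $-\varsigma\,\hat y(x')\,\hat y(x'')$, using two independent calls.
- With probability $1/4$, return $0$.

The calls form a Galton–Watson tree with mean offspring $1/2$, so its expected size is $2$. The procedure therefore terminates almost surely, has polynomial cost, and returns a value in $[-1,1]$.

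Put $z=\mathbb E\hat y/(4\Lambda)$. Conditioning on the first step and using $\tau=1/(16\Lambda^2)$ gives

$$
z=\mathcal L(b-z\,Qz).
$$

The function $b-zQz$ satisfies the condition in (11), because both integrals equal $-\mu(q\,z_1z_2)$. Hence $z+Qz=b-zQz$, or equivalently

$$
(1+z)(1+Qz)=1+b. \tag{12}
$$

**Step 6: sampling.** Let $p(x,y)=q(x,y)(1+z_1(x))(1+z_2(y))$. By (12), both marginal densities of $p$ equal $r_i(1+b_i)=1$. Moreover, $p$ is $K$ times a product of one-variable functions that are bounded above and away from zero. By (1), it is the density of $\pi^*$.

Multiplying independent estimates of its three factors gives an unbiased estimator $\hat p\in[0,4A]$. Draw $(X,Y)\sim\mu$ and accept it with probability $\hat p(X,Y)/(4A)$. The first accepted pair has law exactly $\pi^*$, and the expected number of proposals is $4A$.

**Step 7: the value.** For $t\in[0,1]$, let $S_t$ and $\pi_t^*$ be the value and the plan for the cost $tc$. The function $t\mapsto S_t$ is concave and Lipschitz, satisfies $S_0=0$, and has $\pi_t^*(c)$ as a supergradient at $t$. Hence $S=\int_0^1\pi_t^*(c)\,dt$.

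Draw $t$ uniformly from $[0,1]$, draw $(X,Y)\sim\pi_t^*$ by Steps 1–6, and output $c(X,Y)$. This lies in $[0,1]$ and has mean $S$. ∎
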